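# Beating Monte Carlo Integration: an Equivalence with Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned approximation of the integrand can always be used to improve on Monte Carlo integration. We prove converses for arbitrary classes of bounded integrands, with no smoothness, convexity or entropy assumption. For i.i.d. points from a fixed density, any stable estimator with mean squared error $v/n$ can be converted, as a black box, into a learner with squared $L_2$ error $(1+\eta)v+O(1/n)$. For methods that choose their nodes adaptively and must handle every distribution, the optimal mean squared error has the order of $1/n$ times the optimal learning error, at every polynomial rate. We also identify the optimal asymptotic variance exactly: it is the error that no learner can remove. The proofs extract leave-one-out predictors from the integration method. As an application, the risk of a classifier can be estimated in polynomial time more accurately than by Monte Carlo if and only if the labels can be learned in polynomial time.

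## 1 INTRODUCTION

Plain Monte Carlo integrates any bounded function with mean squared error of order $1/n$ from $n$ evaluations. One of the oldest ways to do better is to approximate the integrand, integrate the approximation exactly, and sample only the remainder [3, 21]. Regression-based control variates are its modern form [18, 20, 22]. Other methods seem to work differently. The kernel smoothing estimator of Delyon and Portier [6] fits the sampling density rather than the integrand, and Clémençon and Portier [5] showed that its error is $o(1/\sqrt n)$ uniformly over smooth classes of VC type. Stratified and adaptive schemes act on the position of the nodes.

For which classes of integrands can Monte Carlo be beaten, and by how much? Can some method beat it without being able to learn the integrand? We show that, in two general frameworks, the two tasks are equivalent.

- **A fixed density and i.i.d. points**, as in [5]. Any stable estimator yields a learner with the same accuracy, up to a factor arbitrarily close to one and a term of order $1/n$ (Theorem 1).
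- **Adaptive nodes and all distributions.** Integration at rate $n^{-1-\alpha}$ in mean square is possible exactly when learning at rate $n^{-\alpha}$ is (Theorem 2). For $\alpha<1$, regression on i.i.d. points followed by a control variate is therefore rate-optimal among all methods, for every class. The asymptotic constant is also exact, through a polynomial-time reduction (Theorem 3).

Matching lower bounds were known for particular classes, notably Hölder and Sobolev balls [3, 4, 21]. They rely on sums of disjoint bumps with independent signs, so they use the structure of the class. Bach [2] relates quadrature to approximation in Hilbert spaces when the same nodes must serve all weight functions. Here the nodes may depend on the measure and on the values already seen, and the class may be nonconvex.

Closest in spirit are the reductions from learning to refutation of Vadhan [25] and of Kothari and Livni [17]. For binary classes, the argument of [25] can be used to obtain a qualitative form of Theorem 3. Refutation cannot give the correct rates, however, since detecting structure can take far fewer points than learning it [16]. To our knowledge, neither the equivalence of rates nor the exact constants were known for general classes.

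Section 2 describes the two frameworks. Section 3 contains the main results, section 4 an application to risk estimation, and section 5 concluding remarks. The lemmas are proved in the Supplementary Material, which follows the references.

## 2 BACKGROUND

An *integrand* is a function $\varphi:\mathcal X\to[0,1]$, and $\Phi$ is any nonempty class of integrands. We write $Q\varphi=\int\varphi\,dQ$ and call $(x,\varphi(x))$ a *labelled point*. A *learner* maps labelled points to a function $\widehat\varphi$. All procedures may be randomized. Their outputs are clipped to $[0,1]$ by $\Pi(t)=\min\{1,\max\{0,t\}\}$, which never increases an error. Running times count arithmetic operations and random draws. Logarithms are natural.

### 2.1 Integration from an I.I.D. Sample

In the first framework, $\mathcal X=\mathbb R^d$, all functions are measurable, and $X_1,X_2,\ldots$ are i.i.d. with law $P(dx)=f(x)dx$. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L_2(P)$. An *$n$-point estimator* $A$ is any function of $n$ pairs in $\mathbb R^d\times[0,1]$. Its output on $(X_i,\varphi(X_i))_{i\le n}$ is written $A(\varphi)$, and its normalized error is

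$$V_A(\varphi)=n\,\mathbb E\big(A(\varphi)-P\varphi\big)^2 .$$

The estimator may or may not use $f$. This covers the problem of [5], after an affine rescaling, because $\int\varphi(x)dx=P(\varphi/f)$ and $\varphi/f$ is bounded there.

For plain Monte Carlo, $V_A(\varphi)$ is the variance of $\varphi(X_1)$. If $\widehat\varphi$ is learned from independent data, then

$$\mathbb E\Big(P\widehat\varphi+\frac1n\sum_{i=1}^n(\varphi-\widehat\varphi)(X_i)-P\varphi\Big)^2\le\frac{\mathbb E\|\widehat\varphi-\varphi\|^2}{n}.\tag{1}$$

This classical bound, valid for any distribution, is the easy direction of every equivalence below. Replacing $P\widehat\varphi$ by an average over $n^2$ further unlabelled draws adds at most $n^{-2}$ to it.

### 2.2 Adaptive Methods

In the second framework, $\mathcal X$ is any set. A *method with budget $n$* receives a finitely supported probability measure $Q$. It evaluates $\varphi$ at up to $n$ points of the support of $Q$, each chosen in view of the earlier values, and returns a number $A(Q,\varphi)$. Finite supports avoid measurability questions, and any distribution that can be simulated may be replaced by a large unlabelled sample. Set

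$$\mathcal E_n=\inf_A\ \sup_{Q}\ \sup_{\varphi\in\Phi}\ \mathbb E\big(A(Q,\varphi)-Q\varphi\big)^2 .$$

The worst measure is also considered in [24], for deterministic rules. The corresponding learning error is

$$\mathcal L_n=\inf_{\widehat\varphi}\ \sup_{Q}\ \sup_{\varphi\in\Phi}\ \mathbb E\,Q(\widehat\varphi-\varphi)^2,$$

where the learner sees only $n$ labelled i.i.d. points from the unknown $Q$. We write $\mathcal L_n^{\rm act}$ for the same quantity when the learner knows $Q$ and chooses its $n$ points adaptively in the support. These sequences are nonincreasing, and we set $\mathcal L_\infty=\lim_n\mathcal L_n$. The condition $\mathcal L_\infty=0$ is learnability in realizable regression, studied combinatorially in [1]. By (1),

$$n\,\mathcal E_{m+n}\le\mathcal L_m^{\rm act}\le\mathcal L_m.\tag{2}$$

**Remark 1.** (ON THE TWO FRAMEWORKS) *Three unlearnable classes show why restrictions are needed.*

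*(i) On $\{\varphi:P\varphi=1/2\}$, a constant estimator is exact. For a fixed measure, some stability must therefore be required.*

*(ii) For $P$ uniform on $[0,1]$, antithetic sampling is stable, and it is exact whenever $\varphi(x)+\varphi(1-x)\equiv1$. Methods that choose their nodes must therefore be judged on more than one measure.*

*(iii) Affine functions on an infinite-dimensional simplex are integrated exactly by one evaluation at the barycentre of $Q$. The nodes must therefore lie in the domain of integration.*

## 3 NON-ASYMPTOTIC EQUIVALENCES

### 3.1 A Fixed Sampling Density

Let $v\ge0$ and $K\ge1$. The only assumption concerns the behaviour of an estimator $A$ near a single integrand $\varphi$.

**$\mathbf{A_1}$** Every integrand $\psi$ with $P(\psi\ne\varphi)\le1/K$ satisfies $V_A(\psi)\le v+K\|\psi-\varphi\|^2$.

**Theorem 1.** (STABLE ESTIMATORS ARE LEARNERS) *Let $A$ be an $n$-point estimator, $K\ge1$, $\eta\in(0,1]$, $T\ge1$ an integer and $g_0$ an integrand. There is a learner, depending only on these, that uses $2nT$ labelled i.i.d. points and returns a function $g_T$ with the following property. Whenever $\varphi$ and $v$ satisfy $\mathbf{A_1}$,*

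$$\mathbb E\|g_T-\varphi\|^2\le(1+\eta)\,v+\frac{2^{14}K^2}{\eta^3n}+\exp\Big(-\frac{\eta^2T}{2^{11}K}\Big)\|g_0-\varphi\|^2 .$$

*The learner calls $A$ only as a black box, $O(n^2T^2)$ times for training and $O(nT)$ times per evaluation of $g_T$.*

**Remark 2.** (ON STABILITY) *The estimator of [5, 6] is linear in the integrand. For linear rules $\sqrt{V_A}$ is a seminorm. If such a rule keeps the Monte Carlo guarantee $V_A(\psi)\le K_0\|\psi\|^2$ for all bounded $\psi$, with $K_0\ge1$, then $\mathbf{A_1}$ holds with $v=(1+s)V_A(\varphi)$ and $K=(1+1/s)K_0$, for any $s>0$. Such a rule thus learns every function that it integrates well.*

*Proof.* Giving $A$ its inputs in random order does not change $V_A$, so we assume that it is symmetric in law. Set

$$\beta=\eta/8,\qquad\epsilon=\beta/(2K),\qquad\tau=\beta\epsilon/8=\eta^2/(2^{10}K).$$

The learner performs $T$ rounds of gradient boosting [9]. We describe one round, conditionally on the current function $g$. Write $r=\varphi-g$, $\sigma=\|r\|$ and $w^2=v+\beta\sigma^2$.

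**Hiding labels.** Draw $\theta$ uniformly in $[-1/2,1/2]$. For each of $2n$ fresh labelled points, independently, let

$$Y_i=\begin{cases}g(X_i)&\text{with probability }\epsilon\,(1-\theta r(X_i)),\\ \varphi(X_i)&\text{otherwise.}\end{cases}$$

Given $\theta$, the pairs $Z_i=(X_i,Y_i)$ are i.i.d. with a law $\pi_\theta$, and $Y_i$ has mean

$$\mu(\theta)=P\varphi-\epsilon Pr+\epsilon\theta\sigma^2 .$$

The estimator has to follow this mean.

**Lemma 1.** *For $|\theta|\le1/2$, we have $\mathbb E_\theta\big(A(Z_1,\ldots,Z_n)-\mu(\theta)\big)^2\le w^2/n$.*

**A leave-one-out direction.** Draw $n$ independent uniform tuples $(i_1,\ldots,i_n)$ of distinct indices in $\{1,\ldots,2n\}$. Summing over these $n$ tuples, define

$$H(x)=\sum\Big\{A(Z_{i_1},Z_{i_2},\ldots,Z_{i_n})-A\big((x,g(x)),Z_{i_2},\ldots,Z_{i_n}\big)\Big\}.\tag{3}$$

Each occurrence of $A$ has its own independent random seed, which is then kept fixed. Computing $H(x)$ does not require $\varphi(x)$. Nevertheless, $H$ is correlated with the residual.

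**Lemma 2.** *We have*

$$\mathbb E\langle r,H\rangle\ge\sigma^2-\frac{\sigma w}{\sqrt{1-2\epsilon}}-\frac{2w}{\epsilon\sqrt n}.$$

**Fluctuations.** The terms in (3) are built from the same $2n$ points and are strongly dependent. Averaging them still damps the higher-order terms of the Hoeffding decomposition, which is why a round needs only $2n$ labels.

**Lemma 3.** *We have $\mathbb E\|H\|^2\le8w^2/\epsilon$.*

**Derivation of the bound.** The round ends with the update $g^+=\Pi(g+\tau H)$. Note that

$$\frac{2\sigma w}{\sqrt{1-2\epsilon}}\le\sigma^2+(1+2\beta)w^2,\qquad\frac{4w}{\epsilon\sqrt n}\le\beta w^2+\frac{16K^2}{\beta^3n},\qquad\frac{8\tau}{\epsilon}=\beta .$$

Expanding $\|r-\tau H\|^2$ and applying Lemmas 2 and 3, we obtain

$$\begin{aligned}\mathbb E\|g^+-\varphi\|^2&\le(1-\tau)\sigma^2+\tau(1+4\beta)w^2+\tau\frac{16K^2}{\beta^3n}\\&\le\big(1-\tau(1-2\beta)\big)\sigma^2+\tau\Big\{(1+4\beta)v+\frac{16K^2}{\beta^3n}\Big\}.\end{aligned}$$

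This bound is affine in $\sigma^2$, so it can be iterated in expectation. Since $\beta\le1/8$, we have $1-2\beta\ge3/4$ and $(1+4\beta)/(1-2\beta)\le1+\eta$. The stated inequality follows.

Each round adds $O(n)$ calls to the cost of an evaluation, and evaluates the current function at $2n$ points. This gives the numbers of calls. $\square$

Theorem 1 determines both the attainable rates and the attainable asymptotic variance. Write $\mathrm{dist}(\psi,\Phi)=\inf_{\varphi\in\Phi}\|\psi-\varphi\|$.

**Corollary 1.** (RATES) *For any class $\Phi$ and any $\alpha\in(0,1]$, the following are equivalent.*

*(a) There are a constant $C$ and $n$-point estimators $A_n$ such that $V_{A_n}(\psi)\le C\{n^{-\alpha}+\mathrm{dist}(\psi,\Phi)^2\}$ for all $n$ and all integrands $\psi$.*

*(b) There are a constant $C'$ and learners $\widehat\psi_n$, using $n$ i.i.d. points, such that $\mathbb E\|\widehat\psi_n-\psi\|^2\le C'\{n^{-\alpha}+\mathrm{dist}(\psi,\Phi)^2\}$ for all $n$ and all integrands $\psi$.*

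*If $P$ can be simulated efficiently, both implications preserve polynomial running time.*

*Proof.* Sample splitting and (1) show that (b) implies (a). Assume (a), with $C\ge1$, and put $\delta=\mathrm{dist}(\psi,\Phi)$. By the triangle inequality, $A_n$ satisfies $\mathbf{A_1}$ at $\psi$ with $K=2C$ and $v=Cn^{-\alpha}+2C\delta^2$.

Take $\eta=1$ and a constant $T$ for which the exponential factor in Theorem 1 is at most $1/4$. Apply the theorem for $n=1,2,4,\ldots,2^J$, starting each run from the previous output. The successive expected squared errors satisfy $s_j\le s_{j-1}/4+C_1(2^{-j\alpha}+\delta^2)$. Hence $s_J\le C_2(2^{-J\alpha}+\delta^2)$, and at most $4T2^J$ points are used. $\square$

Let $L(\Phi,P)$ be the infimum of $\sup_{\varphi\in\Phi}\mathbb E\|\widehat\varphi-\varphi\|^2$ over learners using any fixed number of i.i.d. points. Let $\Phi_\rho$ be the set of integrands that differ from some member of $\Phi$ on a set of $P$-measure at most $\rho$.

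**Corollary 2.** (EFFICIENCY BOUND) *If $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$, then, with the infimum taken over $n$-point estimators,*

$$\lim_{n\to\infty}\ \inf_A\ \sup_{\psi\in\Phi_{\rho_n}}V_A(\psi)=L(\Phi,P).$$

*Proof.* Any $A$ satisfies $\mathbf{A_1}$ at every $\varphi\in\Phi$, with $K=1/\rho_n$ and $v=\sup_{\Phi_{\rho_n}}V_A$. Letting $T\to\infty$ gives $L(\Phi,P)\le(1+\eta)v+2^{14}/(\eta^3n\rho_n^2)$, which proves the lower bound.

For the upper bound, fix a learner using $m$ points. Changing the integrand on a set of measure $\rho_n$ changes the expected squared error by at most $(m+1)\rho_n$. Apply (1) with the other $n-m$ points. $\square$

Shrinking neighbourhoods exclude superefficiency here as they do in local asymptotic minimax theory [26]. Remark 1(i) shows that a radius $o(1/\sqrt n)$ would not suffice.

### 3.2 Adaptive Methods: Rates

We turn to the framework of subsection 2.2, where no stability is assumed.

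**Theorem 2.** (INTEGRATION AND LEARNING HAVE THE SAME RATES) *For each $\alpha>0$ there is a constant $C_\alpha$ such that, for every class $\Phi$ and every $n\ge1$,*

$$n\,\mathcal E_{2n}\ \le\ \mathcal L_n^{\rm act}\ \le\ C_\alpha\,n^{-\alpha}\Big(1+\max_{1\le k\le n}k^{1+\alpha}\mathcal E_k\Big).$$

*If $\alpha<1$, the same holds with $\mathcal L_n$ in place of $\mathcal L_n^{\rm act}$.*

**Remark 3.** (ON THE VALUE OF CHOOSING THE NODES) *Let $\rho_n=n^{-a}\log^b(n+1)$ with $a>0$. Taking $\alpha>a$ shows that $\mathcal E_n=O(\rho_n/n)$ if and only if $\mathcal L_n^{\rm act}=O(\rho_n)$, so no logarithm is lost. For $a<1$, any such rate attained by an adaptive method is also attained by (1) on i.i.d. points. In contrast, adaptivity can improve the rate for certain normed classes under a fixed measure [12].*

*The last assertion of the theorem fails for $\alpha>1$. A class of two functions that agree at one point and differ at another has $\mathcal E_1=0$, while $\mathcal L_n\ge c/n$ for some $c>0$.*

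*Proof.* The left inequality follows from (2). Put $B=1+\max_{k\le n}k^{1+\alpha}\mathcal E_k$. For each $k\le n$, fix a method with budget $k$ and worst-case mean squared error at most $Bk^{-1-\alpha}$.

**Leave-one-out prediction with a confidence weight.** Accurate estimates of random signed sums approximately determine a vector [7]. The difficulty is that the method may read different labels for different signs, so that all labels are eventually read. The next lemma overcomes this.

**Lemma 4.** *Suppose that a method with budget $k\ge1$ has mean squared error at most $e_k$ for all $Q$ and all $\varphi\in\Phi$. Let $N=256k$ and $x_1,\ldots,x_N\in\mathcal X$. There are numbers $a_j,b_j\in[0,1]$, depending only on the points and on the labels $(\varphi(x_i))_{i\ne j}$, such that for every $\varphi\in\Phi$,*

$$\frac1N\sum_{j=1}^Na_j\big(b_j-\varphi(x_j)\big)^2\le Ne_k,\qquad\frac1N\sum_{j=1}^N(1-a_j)\le\frac18 .$$

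Given $N-1$ labelled i.i.d. points from a measure $Q'$, choose $j$ uniformly. Define $a(x)$ and $b(x)$ by inserting $x$ in position $j$ and computing $a_j$ and $b_j$. When $x$ is drawn from $Q'$, the resulting $N$ points are i.i.d., so

$$\mathbb E\,Q'\big[a(b-\varphi)^2\big]\le256Bk^{-\alpha},\qquad\mathbb E\,Q'(1-a)\le1/8.\tag{4}$$

**Returning to the uncertain region.** We repeat the construction where the confidence is low, as in the boosting of abstaining learners [14]. Choose $\lambda\in(0,1)$ with $8\lambda^\alpha>1$. If $\alpha<1$, require also that $8\lambda<1$. For an integer $1\le m\le n$, let $k_t=\lfloor m\lambda^t\rfloor$ and $N_t=256k_t$. Let $t_*$ be the first $t$ with $m\lambda^t<1$.

Start with $w_0\equiv1$, and write $q_t=Qw_t$. Stage $t<t_*$ has three steps.

1. Draw $8^{t+1}N_t$ fresh points from $Q$, and keep each point $X$ with probability $w_t(X)$.
2. If at least $N_t-1$ are kept, label the first $N_t-1$. They are i.i.d. from $w_tQ/q_t$. Use them to form functions $a^{(t)},b^{(t)}$ satisfying (4) with $k=k_t$. Otherwise set $a^{(t)}=b^{(t)}=0$.
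3. Put $w_{t+1}=w_t(1-a^{(t)})$.

If $q_t>0$, Markov's inequality for the waiting time shows that too few points are kept with conditional probability at most $8^{-t-1}/q_t$. Thus $\mathbb Eq_{t+1}\le\mathbb Eq_t/8+8^{-t-1}$, and

$$\mathbb Eq_t\le(t+1)8^{-t}.$$

**Derivation of the bound.** Return $\widehat\varphi=\sum_{t<t_*}w_ta^{(t)}b^{(t)}$. The weights $w_ta^{(t)}$, together with $w_{t_*}$, sum to one. By convexity and (4),

$$\begin{aligned}\mathbb E\,Q(\widehat\varphi-\varphi)^2&\le256B\sum_{t<t_*}k_t^{-\alpha}\,\mathbb Eq_t+\mathbb Eq_{t_*}\\&\le256\cdot2^\alpha Bm^{-\alpha}\sum_{t\ge0}(t+1)(8\lambda^\alpha)^{-t}.\end{aligned}$$

Here we used $k_t\ge m\lambda^t/2$ for $t<t_*$, and $\lambda^{t_*}<1/m$. The series converges.

At most $256m/(1-\lambda)$ points are labelled. If $\alpha<1$, at most $2048m/(1-8\lambda)$ points are drawn, and the learner uses $Q$ only through these draws. In each case the relevant count is at most $C_1m$, with $C_1$ depending only on $\alpha$. Take $m=\lfloor n/C_1\rfloor$. For $n<C_1$ the claim is trivial. $\square$

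### 3.3 Adaptive Methods: the Exact Constant

The best version of Monte Carlo for unstructured integrands is the estimator of Hodges and Lehmann [13],

$$\frac{\sum_{i=1}^n\varphi(X_i)+\sqrt n/2}{n+\sqrt n},\qquad\text{with mean squared error at most }\ \frac{1}{4(1+\sqrt n)^2}.\tag{5}$$

See also [19]. The next result shows that any improvement on (5), at even one sample size, produces a learner.

**Theorem 3.** (EXACT ASYMPTOTIC VARIANCE) *Let $A$ be a method with budget $n\ge1$, and let $\gamma\in[0,1/2]$ and $\eta\in(0,1/4]$. There is a learner using i.i.d. points, depending only on $(A,\gamma,\eta)$, with the following property. If $\varphi$ satisfies*

$$\mathbb E\big(A(Q,\varphi)-Q\varphi\big)^2\le\frac{\gamma^2}{(1+\sqrt n)^2}\quad\text{for all }Q,$$

*then $\mathbb E\,Q\big(|\widehat\varphi-\varphi|-\gamma-2\eta\big)_+^2\le3\eta$ for all $Q$. Its sample size and its running time, given black-box access to $A$, are polynomial in $n$ and $1/\eta$.*

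*Consequently, for every class $\Phi$,*

$$\mathcal E_n\ge\frac{\mathcal L_\infty}{(1+\sqrt n)^2}\quad\text{for all }n\ge1,\qquad\text{and}\qquad\lim_{n\to\infty}n\,\mathcal E_n=\mathcal L_\infty .$$

In particular, $\mathcal E_n=o(1/n)$ if and only if $\Phi$ is learnable. By (5), the lower bound is attained for every $n$ by the class of all integrands on an infinite set.

*Proof.* Set $\gamma'=\gamma+2\eta\le1$ and $N=\lceil(1+\sqrt n)^2/\eta^2\rceil$. We again describe one round of boosting, from a current function $g$ with residual $r=\varphi-g$. Define

$$w_\pm=(\pm r-\gamma')_+,\qquad p_\pm=Qw_\pm,\qquad\Lambda=Q(|r|-\gamma')_+^2\le p_++p_- .$$

When $p_\pm>0$, let $Q_\pm=w_\pm Q/p_\pm$.

**Telling the two kinds of error apart.** The method distinguishes, with a small advantage, the points where $g$ is too low from those where it is too high.

**Lemma 5.** *Suppose that $p_+,p_->0$. From $N$ labelled i.i.d. points of each of $Q_+$ and $Q_-$, one can construct a random function $G$ with $|G|\le2$ and*

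$$\mathbb E\,[Q_+G-Q_-G]\ge6/N^2 .$$

*Given $g(x)$, evaluating $G(x)$ takes one run of $A$ on a measure with at most $N$ atoms.*

**The update.** For each sign, draw $\lceil16(N+1)/\eta\rceil$ labelled points from $Q$ and keep each point $X$ with probability $w_\pm(X)$. Call the round successful if at least $N+1$ points of each sign are kept. In that case, construct $G$ and an independent point $X^0\sim(Q_++Q_-)/2$. With one more labelled point $X\sim Q$, set

$$H(x)=w_+(X)-w_-(X)+\mathbb I\{\text{success}\}\,\big(G(x)-G(X^0)\big).$$

Then $|H|\le5$, and Lemma 5 gives

$$\mathbb E\,Q[(w_+-w_-)H]\ge(p_+-p_-)^2+\mathbb P(\text{success})\,\frac{3(p_++p_-)}{N^2}.\tag{6}$$

Suppose that $\Lambda\ge\eta$. Then either $|p_+-p_-|\ge\eta/2$, or both $p_\pm\ge\eta/4$. In the second case $\mathbb P(\text{success})\ge1/2$, by Markov's inequality for the two waiting times. Either way, the right side of (6) is at least $\kappa=\eta/N^2$. Since it is always nonnegative and $\Lambda\le1$, it is at least $\kappa(\Lambda-\eta)$ in all cases.

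**Derivation of the bounds.** Put $g^+=\Pi(g+\tau H)$ with $\tau=2\kappa\eta/25$. The function $t\mapsto(|t|-\gamma')_+^2$ has a $2$-Lipschitz derivative, so the new value of $\Lambda$ satisfies

$$\mathbb E\Lambda^+\le\Lambda-2\tau\kappa(\Lambda-\eta)+25\tau^2=(1-2\tau\kappa)\Lambda+4\tau\kappa\eta .$$

After $\lceil\log(1/\eta)/(2\tau\kappa)\rceil$ rounds, $\mathbb E\Lambda\le3\eta$. This proves the first assertion.

By Minkowski's inequality, the learner has expected squared error at most $(\gamma+2\eta+\sqrt{3\eta})^2$. Hence $(1+\sqrt n)^2\mathcal E_n<\gamma^2\le1/4$ implies $\mathcal L_\infty\le\gamma^2$. As $\mathcal L_\infty\le1/4$ always, the lower bound on $\mathcal E_n$ follows. Finally, (2) gives $\limsup_n n\mathcal E_n\le\mathcal L_m$ for every $m$. $\square$

## 4 APPLICATION TO RISK ESTIMATION UNDER COVARIATE SHIFT

The application in [5] is the estimation of a predictor's risk under a shifted covariate distribution. We consider a version of this problem in which a limited number of test labels can be requested.

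**Risk estimation with a label budget.** Covariates lie in $\{0,1\}^d$, and the true labels are given by an unknown member $c$ of a class $\mathcal C_d$ of binary functions. A classifier $g$, computable in polynomial time, is given. Its risk under a test distribution $Q$, presented as a weighted list of covariates, is $Q|g-c|$. One may request $n$ labels from this list adaptively, as in active inference [27]. The estimator (5) needs no knowledge of $\mathcal C_d$. The question is when such knowledge can be exploited efficiently.

**Corollary 3.** (ALL OR NOTHING) *The following are equivalent.*

*(a) For some $n$ and $1/\xi$ polynomial in $d$, with $\xi\in(0,1)$, a polynomial-time method with budget $n$ has mean squared error at most $(1-\xi)/(4(1+\sqrt n)^2)$ for all $Q$ and $c\in\mathcal C_d$.*

*(b) The class $\mathcal C_d$ is PAC learnable in polynomial time, with unrestricted hypotheses.*

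*(c) For every $\varepsilon>0$, a method using i.i.d. points, with budget $n$ and running time polynomial in $d$, $1/\varepsilon$ and (for the time) the size of $Q$, has mean squared error at most $\varepsilon/n$ for all $Q$ and $c\in\mathcal C_d$.*

*Proof.* Learning $c$ is the same as learning $\varphi=|g-c|$. Assume (a), and apply Theorem 3 with $\gamma=1/2-\xi/4$ and $\eta\le\xi/16$. Rounding $\widehat\varphi$ gives the wrong value only where $|\widehat\varphi-\varphi|-\gamma-2\eta\ge\xi/8$. This has probability at most $192\eta/\xi^2$, and (b) follows. Finite precision suffices, since the covariates and labels passed to $A$ are binary and all margins in the proof are inverse polynomial.

Statement (b) implies (c) by (1). Statement (c) with $\varepsilon=1/32$ gives (a) with $\xi=1/2$. $\square$

**A computational gap for polytopes.** Let $\mathcal C_d$ consist of the intersections of $d$ halfspaces. Its VC dimension $V$ is polynomial in $d$, and $\mathcal L_n\le V/(n+1)$ by [11]. With unlimited computation, (2) therefore gives $\mathcal E_{2n}\le V/n^2$.

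Klivans and Sherstov [15] proved that a polynomial-time PAC learner for this class would solve the $\widetilde O(d^{1.5})$-unique shortest vector problem in polynomial time. If that problem is hard, then no polynomial-time method improves on (5), even by an inverse polynomial fraction. This holds at every polynomial budget, however the nodes are chosen and weighted.

## 5 CONCLUSION

In both frameworks, the gain that an integration method can achieve over Monte Carlo equals the gain available from learning the integrand. This holds for arbitrary bounded classes, at the level of rates, of asymptotic constants, and of polynomial-time feasibility. Lower bounds for learning, whether statistical or computational, thus become lower bounds for integration.

Two questions remain open. The learner of Theorem 2 has the right sample size but is not shown to be efficient, whereas that of Theorem 3 is efficient but loses a polynomial factor in sample size. We do not know whether one reduction can do both for adaptive methods, as Theorem 1 does for i.i.d. points. Also, because of its additive term, Theorem 1 does not address learning errors below $1/n$.

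## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

Since $P$ has no atoms, we can partition $\mathbb R^d$ into $k$ cells of measure $1/k$. Attach to the cells independent uniform variables on $[0,1]$, and let $U(x)$ be the one attached to the cell of $x$. Define a random integrand by $\psi(x)=g(x)$ if $U(x)\le\epsilon(1-\theta r(x))$, and $\psi(x)=\varphi(x)$ otherwise.

The variable $P\psi$ has mean $\mu(\theta)$. The variable $P(\psi\ne\varphi)$ has mean at most $3\epsilon/2<1/K$. Both have variance at most $1/k$. Thus $\mathbf{A_1}$ applies to $\psi$ with probability tending to one as $k\to\infty$. Moreover,

$$K\,\mathbb E\|\psi-\varphi\|^2\le2K\epsilon\sigma^2=\beta\sigma^2 .$$

With probability at least $1-n^2/k$, the points $X_1,\ldots,X_n$ lie in distinct cells. Given such points, the labels $\psi(X_i)$ have the same joint law as the $Y_i$. Average the inequality of $\mathbf{A_1}$ over $\psi$ and let $k\to\infty$. All the errors involved are bounded, so the lemma follows. $\square$

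### B Proof of Lemma 2

Set $m(\theta)=\mathbb E_\theta A(Z_1,\ldots,Z_n)$ and $a_\theta(z)=\mathbb E_\theta A(z,Z_2,\ldots,Z_n)-m(\theta)$. By (3),

$$\mathbb E_\theta H(x)=-n\,a_\theta(x,g(x)).$$

The law $\pi_\theta$ is affine in $\theta$, with derivative $\epsilon\int r(x)\{\delta_{(x,\varphi(x))}-\delta_{(x,g(x))}\}P(dx)$. Hence $m$ is a polynomial and, by symmetry of $A$,

$$\frac{m'(\theta)}{\epsilon}=n\int r(x)\,a_\theta(x,\varphi(x))\,P(dx)+\mathbb E_\theta\langle r,H\rangle.\tag{B.1}$$

The sum $\sum_{i\le n}a_\theta(Z_i)$ is an orthogonal projection of $A-m(\theta)$. Lemma 1 thus gives $n\int a_\theta^2\,d\pi_\theta\le w^2/n$. Also, $\pi_\theta$ dominates $1-2\epsilon$ times the law of $(X_1,\varphi(X_1))$. By the Cauchy–Schwarz inequality, the first term on the right of (B.1) is at most $\sigma w/\sqrt{1-2\epsilon}$.

Lemma 1 also gives $|m(\theta)-\mu(\theta)|\le w/\sqrt n$, so

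$$\int_{-1/2}^{1/2}m'(\theta)\,d\theta\ge\epsilon\sigma^2-\frac{2w}{\sqrt n}.$$

Integrating (B.1) over $\theta$ completes the proof. $\square$

### C Proof of Lemma 3

Fix $\theta$, and let $Z_0\sim\pi_\theta$ be independent of everything else. Let $\widetilde H$ be the sum (3) with $Z_0$ in place of $(x,g(x))$. Since $\pi_\theta$ dominates $\epsilon/2$ times the law of $(X_1,g(X_1))$,

$$\mathbb E_\theta\|H\|^2\le(2/\epsilon)\,\mathbb E_\theta\widetilde H^2 .$$

Given $Z_0,\ldots,Z_{2n}$, the $n$ terms of $\widetilde H$ are i.i.d., with a mean that we call $D$. Each term is the difference of two outputs of $A$ that are conditionally i.i.d. given their $n-1$ common inputs. Its second moment is therefore at most $2\operatorname{Var}_\theta A\le2w^2/n$. Hence

$$\mathbb E_\theta\widetilde H^2\le2w^2+n^2\,\mathbb E_\theta D^2 .$$

Average $A$ over its seed and take the Hoeffding decomposition [8] of the resulting symmetric function. Let $\chi_k$ be its degenerate kernel of order $k$, with second moment $\zeta_k$. Then $\sum_{k=1}^n\binom nk\zeta_k\le w^2/n$.

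In each difference in (3), the terms that do not involve the first argument cancel. Thus

$$D=\sum_{k=1}^n\binom{n-1}{k-1}\,(U_k-U_k^0).$$

Here $U_k$ is the average of $\chi_k(Z_I)$ over the $k$-subsets $I$ of $\{1,\ldots,2n\}$, and $U_k^0$ is the average of $\chi_k(Z_0,Z_I)$ over the $(k-1)$-subsets. Terms with different index sets are orthogonal, so

$$\mathbb E_\theta D^2=\sum_{k=1}^n\binom{n-1}{k-1}^2\zeta_k\left\{\binom{2n}{k}^{-1}+\binom{2n}{k-1}^{-1}\right\}.$$

For $k\le n$, we have $\binom{2n}{k}\ge\binom{2n}{k-1}\ge2^{k-1}\binom{n-1}{k-1}$ and $\binom{n-1}{k-1}=\frac kn\binom nk$. As $k2^{1-k}\le1$,

$$\mathbb E_\theta D^2\le\frac2n\sum_{k=1}^nk2^{1-k}\binom nk\zeta_k\le\frac{2w^2}{n^2}.$$

So $\mathbb E_\theta\widetilde H^2\le4w^2$, which proves the lemma. $\square$

### D Proof of Lemma 4

Write $y_i=\varphi(x_i)$, and let $h_1,\ldots,h_N$ be independent uniform signs. Let $N_\pm$ be the number of indices with $h_i=\pm1$, and $Q_\pm$ the empirical measure of the corresponding points. Run the method $A$ on both measures, omitting an empty one, and set

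$$F=N_+A(Q_+,\varphi)-N_-A(Q_-,\varphi),\qquad\Delta=F-\sum_{i=1}^Nh_iy_i .$$

Minkowski's inequality, applied conditionally on $h$, gives $\mathbb E\Delta^2\le N^2e_k$.

Answer a query at $x$ by reading $y_i$ for the least $i$ with $x_i=x$. Let $S$ be the set of indices read in the two runs, so that $|S|\le2k$. Define

$$m_j=\mathbb E[h_j\mid S,h_1,\ldots,h_{j-1}],\qquad u_j=\mathbb I\{j\notin S\}\,(h_j-m_j).$$

The $u_j$ are martingale differences for the filtration $\sigma(S,h_1,\ldots,h_j)$, so they are orthogonal. Set

$$a_j=\mathbb Eu_j^2=\mathbb E[u_jh_j]=\mathbb E\big[\mathbb I\{j\notin S\}(1-m_j^2)\big],\qquad b_j=\frac1{a_j}\,\mathbb E\Big[u_j\Big(F-\sum_{i\ne j}h_iy_i\Big)\Big],$$

with $b_j=0$ if $a_j=0$.

**These numbers do not use $y_j$.** Let $s$ be a set of indices with $j\notin s$. Given $h$ and the seeds, simulate the two runs and stop if index $j$ is requested. This decides whether $S=s$ and, if so, gives $F$. Hence the event $\{S=s\}$, and the values of $F$ and $m_j$ on it, are determined without $y_j$. Since $u_j$ vanishes outside these events, so are $a_j$ and $b_j$.

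**Accuracy.** If $a_j>0$, then $b_j-y_j=\mathbb E[u_j\Delta]/a_j$. By Bessel's inequality,

$$\sum_ja_j(b_j-y_j)^2=\sum_{j:\,a_j>0}\frac{(\mathbb E[u_j\Delta])^2}{\mathbb Eu_j^2}\le\mathbb E\Delta^2\le N^2e_k .$$

Replacing $b_j$ by $\Pi(b_j)$ preserves this bound.

**Confidence.** By Pinsker's inequality, a sign with mean $m$ has entropy at most $\log2-m^2/2$. The chain rule then bounds $\frac12\sum_j\mathbb Em_j^2$ by the mutual information between $h$ and $S$. This is at most the entropy of $S$, so

$$\frac12\sum_j\mathbb Em_j^2\le\log\sum_{i\le2k}\binom Ni\le2k\log\frac{eN}{2k}.$$

Therefore

$$\sum_j(1-a_j)\le\mathbb E|S|+\sum_j\mathbb Em_j^2\le2k+4k\log(128e)\le32k=N/8.\qquad\square$$

### E Proof of Lemma 5

We use the integration by parts behind the van Trees inequality [10], with a beta prior as in [13] and in the fingerprinting lemma of [23]. The terms that would vanish for unpredictable labels are kept, and they form the predictor.

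**The experiment.** Put $\nu=\sqrt n$, and draw $\theta\in(-1,1)$ with density proportional to $(1-\theta^2)^{\nu/2-1}$. For every polynomial $F$, integration by parts gives

$$\mathbb E[(1-\theta^2)F'(\theta)]=\nu\,\mathbb E[\theta F(\theta)].\tag{E.1}$$

Taking $F(\theta)=\theta$ shows that $\mathbb E(1-\theta^2)=\nu/(1+\nu)$.

Given $\theta$, draw i.i.d. signs $s_1,\ldots,s_N$ with mean $\theta$, and then independent points $X_j\sim Q_{s_j}$. Run $A$ on their empirical measure, reading labels by least index as in Appendix D. By adding dummy reads of the least unread indices, we may assume that exactly $n$ distinct indices $j_1,\ldots,j_n$ are read, in this order. Let $S$ be their set, and define

$$R(\theta)=\frac{1+\theta}2Q_+r+\frac{1-\theta}2Q_-r,\qquad D=A-\frac1N\sum_{j=1}^Ng(X_j)-R(\theta).$$

The slope $R'$ is at least $\gamma'$. The variable $D$ is the sum of the error of $A$ and of $N^{-1}\sum_jr(X_j)-R(\theta)$. Hence

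$$(\mathbb ED^2)^{1/2}\le\frac{\gamma}{1+\nu}+\frac1{\sqrt N}\le\frac{\gamma+\eta}{1+\nu}.\tag{E.2}$$

**Two identities.** Let $W_t=\sum_{i\le t}(s_{j_i}-\theta)-\nu\theta$. Differentiating the law of the signs gives

$$(1-\theta^2)\frac{d}{d\theta}\mathbb E_\theta D=\mathbb E_\theta\Big[D\sum_{j=1}^N(s_j-\theta)\Big]-(1-\theta^2)R'.$$

Applying (E.1) to the polynomial $\mathbb E_\theta D$, we obtain

$$\mathbb E[DW_n]+\mathbb E\Big[D\sum_{j\notin S}(s_j-\theta)\Big]=\frac{R'\nu}{1+\nu}\ge\frac{\gamma'\nu}{1+\nu}.\tag{E.3}$$

Next, $(s-\theta)^2=1-\theta^2-2\theta(s-\theta)$ for $s=\pm1$, and $W_0^2=n\theta^2$. Summing the increments of $W_t^2$ yields

$$W_n^2=n+2\sum_{t=1}^n(W_{t-1}-\theta)(s_{j_t}-\theta).\tag{E.4}$$

**The predictor.** Put $c=\gamma'/(\nu(1+\nu))$, and define

$$G_j=\begin{cases}2cD&\text{if }j\notin S,\\2c^2(W_{t-1}-\theta)&\text{if }j=j_t.\end{cases}$$

Expand $0\le\mathbb E(D-cW_n)^2$ and substitute (E.3) and (E.4). Together with (E.2), this gives

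$$\sum_{j=1}^N\mathbb E[(s_j-\theta)G_j]\ge\frac{\gamma'^2}{(1+\nu)^2}-\mathbb ED^2\ge\frac{3\eta^2}{(1+\nu)^2}\ge\frac3N.\tag{E.5}$$

The number $R(\theta)$ is unknown to the learner. In the definition of $G_j$, replace it by $r(X')$, where $X'$ is one more point drawn independently in the same way as the $X_j$, given $\theta$. The left side of (E.5) is unchanged. We have $|G_j|\le2$, because $|D|\le2$, $c\le1/(2\nu)$ and $|W_{t-1}-\theta|\le3n$.

Computing $G_j$ needs the position $X_j$, but neither its label nor its sign: one runs the procedure until it stops or requests index $j$. Holding all other variables fixed, we may therefore regard $G_j$ as a computable function of $x=X_j$. Conditionally on those variables,

$$\mathbb E[(s_j-\theta)G_j(X_j)]=\frac{1-\theta^2}{2}\,(Q_+G_j-Q_-G_j).$$

Take $J$ uniform on $\{1,\ldots,N\}$ and set $G=(1-\theta^2)G_J$. Its construction uses the $N-1$ points $X_i$ with $i\ne J$, together with $X'$. By (E.5), $\mathbb E[Q_+G-Q_-G]\ge6/N^2$. $\square$
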